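# On the Inadmissibility of Rank Procedures under Proportional Hazards

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Ferguson [5] found that classical nonparametric procedures, among them the sign test and the Mann–Whitney estimate, arise from Dirichlet process priors as the weight of the prior tends to zero. These priors select discrete distributions, and he noted that priors on continuous distributions were still wanted. Does the agreement between Bayes procedures and rank procedures survive when the distributions are continuous? We show that in the proportional hazards model it does not.

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples of lifetimes from $F$ and $G$, where
$$1-G=(1-F)^{\rho},\qquad \rho=e^{\theta}.$$
Here $\theta$ is real and $F$ is an unknown continuous distribution on $(0,\infty)$. This is the model of Lehmann [10] and the two-sample case of that of Cox [3]. Put $N=m+n$, and let $W$ be the word in the letters $x,y$ that records from which sample each successive failure comes. Two things are commonly asked of a procedure for inference on $\theta$.

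(I) It should be a *rank procedure*, that is, a function of $W$, since the problem is unchanged by increasing transformations of time.

(II) It should be admissible among all procedures.

For tests of $\theta\le0$ against $\theta>0$, these requirements turn out to be almost incompatible. The main theorem says that if the block $xyyxyxxy$ occurs in $W$, with both letters appearing again later, then **an admissible rank test must ignore the order of all failures before the block**. The same is true of the sign of an admissible rank estimate under strictly convex loss, provided the estimate is never exactly zero.

When $m/n$ stays away from $0$ and $\infty$, it follows that admissible rank tests have asymptotically no power beyond their size against $\theta=o(1/\log N)$. This rate is sharp. Thus every sequence of rank tests with nontrivial limiting power at the usual rate $N^{-1/2}$ is inadmissible for large $N$.

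The cause can be seen with $m=n=5$. Let
$$w=yxxyxyyx\,xy,\qquad w'=xyyxyxxy\,xy .$$
For every $\theta>0$, the word $w$ is more probable than $w'$. But on the event that exactly three failures occur by time 1, $w'$ is more probable than $w$, for every $\theta>0$ and every $F$ with $0<F(1)<1$. At $\theta=0$ the two words are equally probable, with or without this event. So a look at the clock reverses the evidence, although nothing is known about the time scale.

Section 2 gives the distribution theory. Section 3 constructs the reversals and proves the main theorem, and Section 4 derives the rate $1/\log N$. Section 5 contains the following applications.

- For $m,n\ge5$, no proper prior on $(\theta,F)$ makes the posterior probability of $\theta>0$ a function of the ranks, unless the prior probability is 0 or 1.
- For $m=n\ge9$, Cox's estimate is inadmissible under squared error, even after its infinite values are truncated. So is the one-sided log-rank test, over an explicit range of critical values.
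- The most powerful invariant test against a fixed alternative is inadmissible in large samples of comparable size.
- The results for Cox's estimate and score test extend, in large samples, to regression on one bounded covariate. The two-sample inadmissibility results extend to censoring after a known minimum follow-up time.

The closest earlier work is that of Brown [2]. He proved that the best invariant estimate of a continuous distribution function is inadmissible under Cramér–von Mises loss, a nonparametric counterpart of the phenomenon of Stein [14]. The device of comparing the observations with a fixed point is taken from his paper. Hill [6] showed that a rank-based rule of prediction cannot come from a countably additive prior.

In the present model, the probability of $W$ is Cox's partial likelihood [8], the log-rank test is the locally most powerful rank test [12], and Cox's estimate is asymptotically efficient [1]. The Bayesian derivations of the partial likelihood by Kalbfleisch [7] and by Sinha, Ibrahim and Chen [13] use limits of gamma process priors, which are discrete. Li [11] obtains admissibility of several rank tests, including Savage's, in a nonparametric two-sample problem, but admissibility need not pass to a submodel. The inadmissibility studied by Eplett [4] concerns Bahadur slopes and compares rank tests with one another.

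Our improvements are exact but small, and we do not propose them for practical use. We do not treat nondirectional two-sided tests, vector covariates, or censoring that can occur arbitrarily early.

## 2. The distribution of the order of failures

The facts in this section are elementary. Let $\Lambda=-\log(1-F)$. On the time scale $\Lambda$, each $X$ is exponential with rate 1 and each $Y$ is exponential with rate $\rho$. For a word $w$, let $r_i$ be the total rate of the individuals remaining after $i$ failures, so that $r_N=0$. The joint density of the event $W=w$ and the waiting times $s_0,\dots,s_{N-1}$ between failures is
$$C\exp\Big(-\sum_{i=0}^{N-1}r_is_i\Big),\qquad s_i>0, \tag{1}$$
where $C=m!\,n!\,\rho^n$ does not depend on $w$.

For a nonempty list of nonnegative numbers, let $H_u(r_k,\dots,r_l)$ be the value at $u>0$ of the convolution of the functions $e^{-r_it}$ on $(0,\infty)$. It is positive, and its Laplace transform in $u$ is $\prod_i(s+r_i)^{-1}$. For a list of positive numbers, let $J(r_k,\dots,r_l)=\prod_i r_i^{-1}$. Let $K(t)$ be the number of failures by time $t$.

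**i°.** $P(W=w)=C\,J(r_0,\dots,r_{N-1})$.

**ii°.** *Let $1\le k<l\le N-1$, $t_1<t_2$ and $u_j=\Lambda(t_j)$. If $0<u_1<\infty$, then*
$$P(W=w,\ K(t_1)=k)=C\,H_{u_1}(r_0,\dots,r_k)\,J(r_k,\dots,r_{N-1}). \tag{2}$$
*If $0<u_1<u_2<\infty$, then*
$$P(W=w,\ K(t_1)=k,\ K(t_2)=l)=C\,H_{u_1}(r_0,\dots,r_k)\,H_{u_2-u_1}(r_k,\dots,r_l)\,J(r_l,\dots,r_{N-1}). \tag{3}$$
*Otherwise these probabilities are zero.*

To obtain (2), note that on the event $K(t_1)=k$ the point $u_1$ divides the waiting time $s_k$ into two parts. The first part and $s_0,\dots,s_{k-1}$ sum to $u_1$. The second part and the later waiting times range freely. Integrating (1) gives (2), and (3) is obtained in the same way. Observe that $r_k$ occurs twice in (2) and only once in i°. All the results below come from this difference.

**iii°.** *Let two lists $r,r'$ of equal length agree outside a set $I$ of positions, and put*
$$D(s)=\prod_{i\in I}(s+r_i)-\prod_{i\in I}(s+r_i').$$
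*If the entries are positive, $J(r')-J(r)$ has the sign of $D(0)$. Suppose $D$ is a nonzero linear combination, with coefficients of one sign, of products $\prod_{i\in A}(s+r_i)$ over sets $A$ of positions, the empty set allowed. Then $H_u(r')-H_u(r)$ has that sign for all $u>0$.*

The first assertion is clear. For the second, the Laplace transform of the difference is
$$\frac{D(s)}{\prod_{\text{all }i}(s+r_i)\ \prod_{i\in I}(s+r_i')} .$$
After cancellation, each term of $D$ contributes its coefficient times the transform of some function $H_u$.

## 3. Reversals of evidence

**Definition 1.** We write $w\to w'$ if there is a measurable function $g$ of the pooled order statistics, $0\le g\le1$, with the following property. For every $(\theta,F)$, the numbers
$$Q=E[g;\,W=w],\qquad Q'=E[g;\,W=w']$$
are positive, and $Q'-Q$ has the sign of $\theta$. In particular $Q'=Q$ when $\theta=0$.

A test $\psi$ is said to *dominate* $\phi$ *strictly* if $E\psi-E\phi$ has the sign of $\theta$ at every $(\theta,F)$. Then $\phi$ is inadmissible for testing $\theta\le0$, or $\theta=0$, against any nonempty set of positive values of $\theta$. It remains so if $F$ is confined to a smaller class, such as the smooth distributions.

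The next two propositions adapt the exchange of decisions that Karlin and Rubin [9] use for monotone likelihood ratios.

**Proposition 1.** *If $w\to w'$ and a rank test satisfies $\phi(w)>\phi(w')$, then it is strictly dominated.*

**Proof.** Let $\varepsilon=\phi(w)-\phi(w')$ and
$$\psi=\phi(W)+\varepsilon g\,(1_{\{W=w'\}}-1_{\{W=w\}}).$$
Then $0\le\psi\le1$ and $E\psi-E\phi=\varepsilon(Q'-Q)$. ∎

By a *convex loss* we mean a finite function $L(\theta,\cdot)$ that is convex and has a minimum at $\theta$. Estimates are real valued.

**Proposition 2.** *Suppose $w\to w'$ and a rank estimate satisfies $\hat\theta(w)>0>\hat\theta(w')$. Then there is an estimate whose risk is nowhere larger under any convex loss, and is everywhere smaller under any strictly convex loss.*

**Proof.** Write $a=\hat\theta(w)$, $b=\hat\theta(w')$ and $\varepsilon=\min(a,-b)$, and put
$$\tilde\theta=\hat\theta(W)+\varepsilon g\,(1_{\{W=w'\}}-1_{\{W=w\}}).$$
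Let
$$\Delta=L(\theta,a)-L(\theta,a-\varepsilon),\qquad \Delta'=L(\theta,b+\varepsilon)-L(\theta,b).$$
Convexity gives $\Delta'\le\Delta$, strictly if the loss is strictly convex. Since $0\le g\le 1$, it also shows that the risk of $\tilde\theta$ minus that of $\hat\theta$ is at most $Q'\Delta'-Q\Delta$.

If $\theta\ge0$, then $\Delta'\le0$ and $Q'\ge Q$, so this is at most $Q(\Delta'-\Delta)$. If $\theta\le0$, then $\Delta\ge0$ and $Q\ge Q'$, so it is at most $Q'(\Delta'-\Delta)$. ∎

We now construct arrows. Put
$$\delta=\rho-1,\qquad \sigma=\rho+1,$$
so that $\delta$ has the sign of $\theta$. Call two adjacent unequal letters a *switch*, in state 0 if they read $xy$ and in state 1 if they read $yx$. If a switch occupies positions $i$ and $i+1$, call $i$ its *index*.

Reversing a switch of index $i$ changes only $r_i$. This rate equals $a$ in state 1 and $a+\delta$ in state 0, where $a=1+r_{i+1}$. Along disjoint switches the values of $a$ decrease, and along consecutive disjoint switches they decrease in steps of $\sigma$.

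**Lemma 1.** *The polynomial $D$ of* iii° *takes the following forms for changes of disjoint switches. Here $\zeta=s+a$, where $a$ belongs to the last switch changed.*

(a) *For one switch, $0\mapsto1$:* $\ D=\delta$.

(b) *For two switches at any distance, $10\mapsto01$:* $\ D=\delta(a_1-a_2)$, *where $a_1>a_2$ are their values of $a$.*

(c) *For four consecutive switches, $0110\mapsto1001$:* $\ D=2\sigma^2\delta\,(2\zeta+3\sigma+\delta)$.

(d) *For three consecutive switches, $001\mapsto110$:* $\ D=\delta\,[\zeta(\zeta+\delta)-2\sigma^2]$.

*In cases* (a)–(c), *the changes in $H_u$ and in $J$, for a list containing the rates concerned, have the sign of $\theta$. In case* (d), *the change in $J$ has the sign of $\theta$ if both letters occur after the last switch.*

**Proof.** Part (a) is immediate. Part (b) is the identity
$$(s+a_1)(s+a_2+\delta)-(s+a_1+\delta)(s+a_2)=\delta(a_1-a_2).$$

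For (c), put $f(\zeta)=\zeta(\zeta+3\sigma)$, so that $(\zeta+\sigma)(\zeta+2\sigma)=f(\zeta)+2\sigma^2$. Then
$$D=f(\zeta+\delta)\,[f(\zeta)+2\sigma^2]-f(\zeta)\,[f(\zeta+\delta)+2\sigma^2]=2\sigma^2\delta\,(2\zeta+3\sigma+\delta).$$
This is $\sigma^2\delta$ times the sum of the four original factors $\zeta+3\sigma+\delta$, $\zeta+2\sigma$, $\zeta+\sigma$ and $\zeta+\delta$. Hence iii° applies in cases (a)–(c).

For (d), expand
$$D=(\zeta+2\sigma+\delta)(\zeta+\sigma+\delta)\,\zeta-(\zeta+2\sigma)(\zeta+\sigma)(\zeta+\delta).$$
Let $R$ be the total rate after the last switch. If both letters occur there, then $R\ge\sigma$. At $s=0$ the bracket in (d) is then
$$(R+1)(R+\rho)-2\sigma^2\ \ge\ (\sigma+1)(\sigma+\rho)-2\sigma^2=\rho>0 .\qquad ∎$$

The patterns in (c) are the familiar ones of Prouhet and Thue–Morse. We denote the corresponding words by
$$B=xy\,yx\,yx\,xy,\qquad B'=yx\,xy\,xy\,yx .$$

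**Proposition 3.** *For words $p,q,v$, possibly empty,*
$$p\,xy\,q\ \to\ p\,yx\,q, \tag{1}$$
$$p\,B\,v\ \to\ p\,B'\,v, \tag{2}$$
$$p\,yx\,q\,B\,v\ \to\ p\,xy\,q\,B'\,v. \tag{3}$$
*If $v$ contains both letters, then also*
$$p\,B'\,v\ \to\ p\,B\,v. \tag{4}$$

**Proof.** For (1) and (2), take $g=1$ and use i° with parts (a) and (c) of Lemma 1.

For (3), let $k$ and $l$ be the indices of the first and fourth switches of the block. Compare the two words in formula (3) of Section 2.

- The first factor contains the isolated switch and the first switch of the block. It undergoes the change $10\mapsto01$.
- The second factor contains all four switches of the block. It undergoes $0110\mapsto1001$.
- The third factor contains the fourth switch. It undergoes $0\mapsto1$.

By Lemma 1, all three positive factors change with the sign of $\theta$. So does their product.

Now enumerate the pairs $t_{1j}<t_{2j}$ of positive rationals, $j=1,2,\dots$, and put
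$$g=\sum_j2^{-j}\,1\{K(t_{1j})=k,\ K(t_{2j})=l\}.$$
For each continuous $F$, some pairs satisfy $0<F(t_{1j})<F(t_{2j})<1$. The other pairs contribute zero to both $Q$ and $Q'$. This proves (3).

For (4), let $k$ be the index of the second switch of the block, and use formula (2) of Section 2. The factor $H$ contains the first two switches and undergoes $10\mapsto01$. The factor $J$ contains the last three and undergoes $001\mapsto110$. Both change with the sign of $\theta$. Averaging over rational $t_1$ as before gives $g$. ∎

The example of Section 1 is given by (2) and the proof of (4), with $p$ empty and $v=xy$.

**Definition 2.** The *tail* of a word is its shortest final segment of the form $Bv$, where $v$ contains both letters. If there is no such segment, the tail is the whole word.

**Theorem 1.** *Let $m$ and $n$ be arbitrary.*

(i) *Every rank test that is not a function of the tail of $W$ is strictly dominated.*

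(ii) *Let a rank estimate be never zero, and suppose its sign is not a function of the tail of $W$. Then it can be improved as in Proposition 2, and so is inadmissible under every strictly convex loss.*

**Proof.** We show that any two distinct words with the same tail are joined by a chain of arrows in each direction. The common tail has the form $Bv$, with both letters in $v$. The parts preceding it are rearrangements of one another, so it is enough to reverse one switch there.

The change $xy\mapsto yx$ is (1). The opposite change is made by (3) followed by (4):
$$p\,yx\,q\,B\,v\ \to\ p\,xy\,q\,B'\,v\ \to\ p\,xy\,q\,B\,v .$$
The block is restored, so the operation can be repeated as often as needed.

Suppose $\phi$ takes different values at two words with the same tail. Along a chain from the larger value to the smaller, some arrow $w\to w'$ has $\phi(w)>\phi(w')$, and Proposition 1 applies. Under the hypothesis of (ii), some arrow likewise has $\hat\theta(w)>0>\hat\theta(w')$, and Proposition 2 applies. ∎

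## 4. The power of admissible rank tests

The tail is usually short, so it carries little information. The distribution of $W$ does not depend on $F$, and we omit $F$ from the notation where it plays no part.

**Theorem 2.** *For each $\kappa\in(0,\tfrac12]$ there is a constant $C_\kappa$ with the following property. If $\min(m,n)\ge\kappa N$, the expected length of the tail at $\theta=0$ is at most $C_\kappa$, and every function $\phi$ of the tail with values in $[0,1]$ satisfies*
$$|E_\theta\phi-E_0\phi|\le C_\kappa\,(e^{|\theta|}-1)(1+\log N). \tag{1}$$
*In particular,* (1) *holds for every admissible rank test.*

**Proof.** At $\theta=0$ all words are equally likely. Reveal $W$ from the end, in groups of ten letters. Within the first $j_0=\lfloor\kappa N/20\rfloor$ groups, each letter has conditional probability at least $\kappa/2$ of appearing next. So each of these groups reads $Bxy$ with conditional probability at least $b=(\kappa/2)^{10}$. The expected length of the tail is therefore at most $10/b+N(1-b)^{j_0}$, which is bounded in $N$.

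Now take $\Lambda(t)=t$ and condition on the order statistics $t_1<\dots<t_N$. The probability of $w$ is then proportional to
$$\exp\Big(-\delta\sum_{i:\,w_i=y}t_i\Big).$$
Exchanging two letters multiplies it by a factor between $e^{-\eta}$ and $e^{\eta}$, where $\eta=|\delta|t_N$.

Condition also on the letters after position $i$. For $j\le i$, exchanging positions $i$ and $j$ shows that a given letter is at least $e^{-\eta}$ times as likely to stand at $i$ as at $j$. Average over $j\le i$. The probability of that letter at $i$ is then at least $e^{-\eta}$ times its proportion among the first $i$ letters. This proportion is its conditional probability at $\theta=0$.

If $e$ is a possible tail, of length $|e|$, then $W$ has tail $e$ exactly when it ends in $e$. Multiplying the conditional bounds, using $\exp(-\eta|e|)\ge1-\eta|e|$, and averaging over the order statistics, we get
$$P_\theta(\text{tail}=e)\ge(1-|e|\,E_\theta\eta)\,P_0(\text{tail}=e).$$
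Hence the total variation distance between the two distributions of the tail is at most $C_\kappa E_\theta\eta$. Finally,
$$E_\theta t_N\le\frac{1+\log N}{\min(1,\rho)},\qquad \frac{|\delta|}{\min(1,\rho)}=e^{|\theta|}-1 .\qquad ∎$$

There is a corresponding statement for estimates. Choose $\theta_N>0$ so that the right side of (1) equals $\tfrac14$. Then $\theta_N$ is of order $1/\log N$. Let a rank estimate be never zero and admissible under a strictly convex loss, and apply (1) to $1\{\hat\theta>0\}$. At one of the two points $\pm\theta_N$, the estimate has the wrong sign with probability at least $\tfrac14$.

The next theorem shows that for tests the rate $1/\log N$ is attained.

**Theorem 3.** *For $1\le d\le m$, let $\phi_d$ reject when the last $d$ failures are all from the $X$ sample. Then $\phi_d$ is admissible for testing $\theta\le0$ against $\theta>0$, and $E_0\phi_d\le(m/N)^d$. If $d$ is fixed, $N\to\infty$, $\min(m,n)\ge\kappa N$ and $\theta\log N\to\infty$, its power tends to one.*

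**Proof.** Let $\psi$ be at least as good as $\phi_d$. Fix $F$, with cumulative hazard $\Lambda$, and fix $t$ with $0<F(t)<1$. For $\rho>1$, consider the alternative $\theta=\log\rho$ with cumulative hazard
$$\Lambda_\rho=\rho^{-1}\min(\Lambda,\Lambda(t))+(\Lambda-\Lambda(t))^+ .$$
With respect to $F$, a $Y$ now has density 1 on $(0,t]$. An $X$ has density at least $1/\rho$ on $(0,t]$ and at least 1 on $(t,\infty)$.

Let $A_t$ be the event that exactly $d$ observations exceed $t$ and that all of them are $X$'s. At this alternative, the probability that $\psi$ accepts is at least
$$\rho^{-(m-d)}E_{0,F}[1-\psi;\,A_t].$$
The test $\phi_d$ accepts only if at least $m-d+1$ of the $X$'s precede the largest $Y$. On the exponential scale, the largest $Y$ is $1/\rho$ times a maximum of $n$ standard exponential variables. So this has probability $O(\rho^{-(m-d+1)})$.

Letting $\rho\to\infty$ gives $\psi=1$ almost surely on $A_t$ under $P_{0,F}$. The events $A_t$, for rational $t$, cover the rejection region of $\phi_d$ up to a null set. Hence $\psi\ge\phi_d$ almost surely. Since $E_{0,F}\psi\le E_{0,F}\phi_d$, the two tests agree almost surely under $P_{0,F}$, and therefore under every $P_{\theta,F}$. As $F$ was arbitrary, $\phi_d$ is admissible.

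The bound on $E_0\phi_d$ is clear. For the power, count the observations exceeding $e^{-\theta/2}\log N$ on the exponential scale. The number of $X$'s is binomial with mean at least $\kappa N^{1-e^{-\theta/2}}$, which tends to infinity. The number of $Y$'s has mean at most $N^{1-e^{\theta/2}}$, which tends to zero. ∎

## 5. Applications

Theorems 1 and 2 already cover, in large samples of comparable size, the one-sided Wald, score and likelihood ratio tests based on the partial likelihood, since these have nontrivial power at the rate $N^{-1/2}$. We now give some more specific consequences.

**(a) Priors on continuous distributions.** *Let $m,n\ge5$. Let $(\theta,F)$ have any joint probability distribution under which $F$ is continuous and $0<P(\theta>0)<1$. Then no version of the posterior probability of $\theta>0$ is a function of $W$.*

Suppose $\pi(W)$ were such a version, and let $w\to w'$ with function $g$. Taking expectations over both parameters and data, we have
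$$\frac{\pi(w)}{1-\pi(w)}=\frac{E[g;\ W=w,\ \theta>0]}{E[g;\ W=w,\ \theta\le0]},$$
where the numerator and denominator are positive. The same formula holds for $w'$, with a larger numerator and a denominator that is no larger. Thus $\pi(w')>\pi(w)$. But arrows (2) and (4) of Proposition 3 run in opposite directions between the same two words, which is a contradiction.

In particular, no such prior reproduces the posterior obtained by multiplying a prior on $\theta$ by the partial likelihood.

**(b) The log-rank test and Cox's estimate.** The log-rank statistic is the derivative of $\log P_\theta(W=w)$ at zero:
$$U(w)=\sum_{i=0}^{N-1}\Big(1\{w_{i+1}=y\}-\frac{n_i}{N-i}\Big), \tag{1}$$
where $n_i$ is the number of $Y$'s remaining after $i$ failures. Changing a switch of index $i$ from 0 to 1 increases $U$ by $1/(N-i)$.

The log-rank test with critical value $c$ rejects if $U>c$ and accepts if $U<c$. The log partial likelihood is concave, so Cox's estimate has the sign of $U$. Where the estimate is infinite, we replace it by any finite number of the same sign, so that its risk is finite. Put
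$$A_n=n\sum_{j=n+6}^{2n}\frac1j-5\sum_{j=11}^{n+5}\frac1j .$$

*Let $m=n\ge9$. Then Cox's estimate is inadmissible under every strictly convex loss, and the log-rank test is strictly dominated whenever $|c|\le A_n+\frac12$.*

By Propositions 1 and 2, it suffices to find, for each such $c$, an arrow $w\to w'$ with $U(w)>c>U(w')$. Take $w=pB'v$ and $w'=pBv$, where $v$ is $yx$ or $xy$. Then
$$U(w)-U(w')=\tfrac19-\tfrac17-\tfrac15+\tfrac13=\tfrac{32}{315}=:\gamma .$$

In (1), the last ten letters of $w'$ contribute $\frac12-\frac\gamma2$ if $v=yx$, and $-\frac12-\frac\gamma2$ if $v=xy$. The contribution of $p$ has maximum $A_n$, attained at $p=y^{n-5}x^{n-5}$, and by symmetry has minimum $-A_n$. We can pass from one extreme to the other by reversing switches of $p$. Each reversal changes $U$ by at most $\frac1{11}$, which is less than $\gamma$. Hence some $p$ gives $c-\gamma<U(w')<c$, provided
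$$|c-\tfrac12|<A_n+\tfrac\gamma2\qquad\text{or}\qquad|c+\tfrac12|<A_n+\tfrac\gamma2 .$$

Now $A_9>0.57$. Also $A_n$ increases with $n$, because placing $yx$ in front of $p$ adds a positive amount to its contribution. So the two ranges cover $|c|\le A_n+\frac12$, which proves the assertion.

For example, $A_{20}>4.81$, while the null standard deviation of $U$ is then about $3.03$. The usual one-sided five percent critical value, about $4.98$, is covered. For large $n$, $A_n\sim n\log2$.

If no word has $U=c$, the log-rank test is the unique locally most powerful rank test of its size, so no rank test improves on it. Its inadmissibility is therefore due to requirement (I) itself.

**(c) The most powerful invariant test.** *Fix $\theta_1>0$, $\alpha\in(0,1)$ and $\kappa>0$. For all large $N$ with $\min(m,n)\ge\kappa N$, every most powerful rank test of size $\alpha$ of $\theta=0$ against $\theta=\theta_1$ is strictly dominated.*

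By i°, such a test $\phi$ rejects for small values of $\prod_{i<N}r_i$, evaluated at $\theta_1$. Suppose it were a function of the tail. By Theorem 2 and Markov's inequality, there are tails $e,e'$ with $\phi(e)>0$ and $\phi(e')<1$, whose lengths are at most a constant $M$ independent of $N$.

Complete them to words $w=x\cdots x\,y\cdots y\,e$ and $w'=y\cdots y\,x\cdots x\,e'$. By the form of the test, $\prod r_i\le\prod r_i'$. For $i\le N-2M$, however, the numbers of $Y$'s remaining satisfy
$$n_i\ge\min(n,\,N-i-M),\qquad n_i'\le\max(n-i,\,M).$$
So for large $N$ we have $r_i\ge r_i'$ at all these indices. For $N/3\le i\le2N/3$, the ratio $r_i/r_i'$ exceeds 1 by a fixed amount. The remaining ratios, at most $2M$ in number, are each at least $e^{-\theta_1}$. Hence $\prod(r_i/r_i')\to\infty$, a contradiction. Theorem 1 now applies.

**(d) Regression on a covariate.** Let individual $j$ have cumulative hazard $e^{\theta z_j}\Lambda$, and let $w=(w_1,\dots,w_N)$ list the individuals in order of failure. Section 2 holds with $C=\prod_je^{\theta z_j}$, and Propositions 1 and 2 are unchanged. The score statistic is
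$$U(w)=\sum_{i=1}^N z_{w_i}b_i,\qquad b_i=1-\sum_{j=0}^{i-1}\frac1{N-j}.$$

*Let $z_1,z_2,\dots$ lie in $[0,1]$, and let the empirical variance of $z_1,\dots,z_N$ have positive lower limit. Let $c_N=o(N)$. Then for all large $N$, the score test with critical value $c_N$ is strictly dominated, and Cox's estimate is inadmissible under every strictly convex loss.*

The sequence has two limit points $\xi<\xi'$. Choose nine individuals with covariates within $\varepsilon$ of $\xi$, and nine within $\varepsilon$ of $\xi'$, where $\varepsilon$ is small. Match them into nine pairs whose covariate intervals are nested.

Put the five outermost pairs in the last ten positions. Put the other four pairs just before them, with the two innermost pairs first and fourth. Regard these four as switches, in state 1 when the larger covariate fails first. Let $w$ have states $1001$ and $w'$ have states $0110$, all other positions being the same.

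We claim that $w\to w'$. The rate at the index of switch $j$ is $a_j$ in state 1 and $a_j+\delta_j$ in state 0. Each $\delta_j$ has the sign of $\theta$, and nesting gives
$$\min(|\delta_2|,|\delta_3|)\ge\max(|\delta_1|,|\delta_4|).$$
Use formula (2) of Section 2 at the index of the second switch. For the factor $H$,
$$D(s)=(\delta_2-\delta_1)(s+a_1)+\delta_1(a_1-a_2),$$
so by iii° it changes with the sign of $\theta$.

The logarithm of $J$ changes by $h_2+h_3-h_4$, where $h_j=\log(1+\delta_j/a_j)$. Let $R$ be the total rate of the last ten individuals. For either sign of $\theta$, five of them have rates at least as large as any individual rate in the four switches. Hence $a_j$ and $a_j+\delta_j$ lie in $[R,2R]$ for $j=2,3,4$. For $\theta\ne0$ it follows that
$$|h_2|+|h_3|>\frac{|\delta_2|+|\delta_3|}{2R}\ge\frac{|\delta_4|}R>|h_4| .$$
So $J$ also changes with the sign of $\theta$. Averaging over rational $t_1$ proves the claim.

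The difference $\gamma=U(w)-U(w')$ depends neither on $N$ nor on the earlier positions. As $\varepsilon\to0$ it tends to
$$(\xi'-\xi)\big(\tfrac1{17}-\tfrac1{15}-\tfrac1{13}+\tfrac1{11}\big)>0 .$$
Fix $\varepsilon$ so that $\gamma>0$. Fix $M\ge18$ with $1/M<\gamma$, and fix the last $M$ positions. An adjacent exchange among the first $N'=N-M$ positions then changes $U$ by less than $\gamma$.

Since $\sum b_i=0$ and $|b_i|\le1+\log N$,
$$U=\frac1{N'}\sum_{i<j\le N'}(z_{w_i}-z_{w_j})(b_i-b_j)+O(\log N),\qquad b_i-b_j\ge\frac{j-i}N .$$
The variance assumption gives $\sum_{i<j\le N'}|z_{w_i}-z_{w_j}|\ge\beta N^2$ for some $\beta>0$ and all large $N$. Pairs with $j-i\le\beta N/2$ contribute at most $\beta N^2/2$ to this sum. Sorting the first $N'$ covariates in decreasing order therefore makes $U$ at least a positive multiple of $N$. Sorting them in increasing order makes $U$ at most a negative multiple of $N$.

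As in (b), an intermediate arrangement has $U(w)>c_N>U(w')$. Proposition 1 gives the result for the test. Proposition 2, with $c_N=0$, gives it for the estimate.

**(e) Censored data.** Return to two samples, and suppose that observations may be censored, but never before a known time $\tau>0$. The censoring mechanism is otherwise arbitrary.

*Suppose that on complete samples a procedure coincides with one of the rank procedures improved in Theorem 1,* (b) *or* (c). *Then it is inadmissible in the censored problem. The improvement is strict, in the same sense as before, whenever $F(\tau)>0$.*

It suffices to prove Proposition 3, for $F(\tau)>0$, with $g$ multiplied by the indicator that all $N$ failures occur before $\tau$. This event is observed, and on it the sample is complete. If $F(\tau)=0$, the modification has no effect. If $F(\tau)=1$, the earlier proof applies unchanged.

If $0<F(\tau)<1$, the final factor $J(r_j,\dots,r_{N-1})$ in each formula of Section 2 is replaced by
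$$H_{\Lambda(\tau)-u}(r_j,\dots,r_{N-1},0).$$
Here $u$ is $0$, $u_1$ or $u_2$ respectively, and the probability is zero unless $u<\Lambda(\tau)$. Parts (a)–(c) of Lemma 1 already cover $H$. In part (d), write
$$D(s)=\delta\,\big\{s(s+R)+(R+\sigma)s+[(R+1)(R+\rho)-2\sigma^2]\big\}.$$
Both $0$ and $R$ belong to the list, and the constant in square brackets is positive. So iii° applies, and the four arrows follow as before.
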